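# Limits of sufficiency diagnostics with independent or conditionally independent predictors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A diagnostic for sufficient dimension reduction tests whether the response is independent of the predictors given $d$ specified linear combinations. We study how little smoothness such a test can work with. The conditional distribution of the response is unrestricted. Some of the predictors are assumed independent of each other and of the rest, with bounded densities whose squared Sobolev seminorms, of arbitrarily small fixed order, are at most a large number $R$. Let $k$ be the smallest number of these predictors that enter a nonzero direction of the subspace. If $k\ge3$, or if $k=2$ and $R\ge n^{16}$, the minimax separation in an integrated characteristic function distance is of order $n^{-1/2}+\min(1,n^{-1}\log R)^{(k-1)/2}$ for every fixed $d$. If independence holds only given a latent variable, the order is $\min(1,n^{-1}\log R)^{1/2}$, provided that $R\ge n^{16}$ and that the coefficient vectors of these predictors contain two disjoint bases. In both settings, when $k\ge2$, uniformly consistent diagnostics exist if and only if $\log R=o(n)$. The lower bounds come from regressions in which an exactly sufficient subspace appears to be tilted.

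*Some key words:* Central subspace; Conditional independence; Discrete predictor; Empirical characteristic function; Minimax test; Riesz product.

## 1. INTRODUCTION

Consider $n$ independent observations of a response $Y\in\mathbb R$ and predictors $X=(x_1,\ldots,x_p)^{\mathsf T}$. Let $A\in\mathbb R^{p\times d}$ have rank $d$ and column space $\mathcal S_A$, and put $U=A^{\mathsf T}X$. The reduction $U$ is sufficient (Cook, 1998) when

$$H_0:\ Y\perp\!\!\!\perp X\mid U. \tag{1}$$

Chen et al. (2015) proposed checking (1) with a kernel estimate of conditional distance covariance. They assume that the joint density has $q>d/2$ derivatives in $U$, bounded by a constant $C_0$. Their Theorem 3(ii) gives power against tilts of the subspace of order $(nh^{d/2})^{-1/2}$, which for their bandwidths $h$ is larger than $n^{-2q/(4q+d)}$. They also ask for a version that allows discrete predictors.

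Some restriction is unavoidable. Shah & Peters (2020) showed that a conditional independence test valid for all absolutely continuous null distributions has no power beyond its level against absolutely continuous alternatives. Sutherland (2026) obtained an impossibility theorem for pointwise asymptotic level. Under Lipschitz-type conditions, Neykov et al. (2021) found minimax rates in total variation, and Kim et al. (2022) and Chen et al. (2026) analysed local permutation tests.

Tests built from integrated moments can detect alternatives of order $n^{-1/2}$; see Stute & Zhu (2005) and Song (2009) for a single index. The multivariate kernel versions of Delgado & González Manteiga (2001) and Song & Yuan (2026) need smoothness that increases with the dimension of the conditioning variable. Another approach assumes that the conditional distribution of the predictors is known or accurately estimated (Candès et al., 2018; Berrett et al., 2020).

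Hypothesis (1) has a feature that general conditional independence hypotheses lack: the conditioning variable is a weighted sum of the variables being tested. We show that this feature changes the limits of testing when enough of the summands are independent, possibly given a latent variable. Any positive order of smoothness then permits the rate $n^{-1/2}$, whatever the value of $d$, and the response needs no smoothness at all. The sample size has to grow only with the logarithm of the smoothness constant.

The logarithm cannot be removed. We construct regressions that satisfy (1) but cannot be distinguished from one with a tilted central subspace, and the size of the tilt matches our upper bounds in the cases listed in Theorem 4. The constructed densities have bounded derivatives of any prescribed order. The lower bounds therefore also limit how large $C_0$ can be in conditions of the type used by Chen et al. (2015). Our upper bounds use independence assumptions that those authors do not make, so neither set of conditions contains the other.

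## 2. THEORETICAL DEVELOPMENTS

### 2·1. *Preliminaries*

Call $x_1,\ldots,x_m$ the regular predictors, and collect the others in $X_0$, which may be empty. Fix $M\ge1$ and $0<\beta<1$. For $R\ge e$, let $\mathcal F_R$ be the set of densities $f$ on $\mathbb R$, with characteristic functions $\psi_f$, such that

$$f\le M,\qquad \int|z|^\beta|\psi_f(z)|^2\,dz\le R .$$

We consider two alternative conditions.

*Condition* 1. The variables $x_1,\ldots,x_m,X_0$ are mutually independent, and $x_1,\ldots,x_m$ have densities in $\mathcal F_R$.

*Condition* 2. Condition 1 holds conditionally on some random element $W$.

Let $\mathcal I_R\subset\mathcal C_R$ be the sets of laws of $(X,Y)$ satisfying Conditions 1 and 2, respectively. Neither condition restricts the law of $X_0$ or that of $Y$ given $X$, and neither requires moments. The variable $W$ need not be observed or modelled, and it may include $X_0$. For suitable $M$ and $R$, Condition 2 covers every nonsingular normal predictor distribution, as well as factor and latent class models whose idiosyncratic densities lie in $\mathcal F_R$.

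Let $a_j^{\mathsf T}$ be the $j$th row of $A$, and define

$$k=\min_{t\in\mathbb R^d\setminus\{0\}}\#\{j\le m:a_j^{\mathsf T}t\ne0\},\qquad \delta=\min(1,n^{-1}\log R).$$

A set $B\subset\{1,\ldots,m\}$ is called a basis if $(a_j)_{j\in B}$ is a basis of $\mathbb R^d$. After any $k-1$ indices are deleted from $\{1,\ldots,m\}$, a basis remains. If $m\ge d$, then $k=m-d+1$ for almost every $A$.

Throughout, $k\ge1$ and $n\ge3$. Positive constants $c$, $C$ and $R_0$ may depend on $A$, $m$, $M$ and $\beta$, and on the level $\alpha$ and the order $q$ where these appear. They do not depend on $n$, $R$ or the law of the data.

Let $f_0$ be the density of $U$, and put

$$g_{s,r}(u)=f_0(u)E(e^{is^{\mathsf T}X+irY}\mid U=u),\qquad g_s=g_{s,0}.$$

We measure departure from (1) by

$$\Delta(s,r)=\int(g_{s,r}\,g_{0,0}-g_{0,r}\,g_{s,0})\,du=E\big[e^{irY}\{e^{is^{\mathsf T}X}g_0(U)-g_s(U)\}\big] \tag{2}$$

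and by $D(P)=\|\Delta\|_*$. Here $P$ is the law of $(X,Y)$, and $\|\cdot\|_*$ is the $L^2$ norm under the standard normal distribution on $\mathbb R^{p+1}$.

The integrand in (2) is $f_0^2$ times the difference of conditional characteristic functions used by Chen et al. (2015). We integrate this difference before squaring it. Because $U$ is a function of $X$, the resulting measure still identifies (1).

**PROPOSITION 1.** *Suppose that Condition 2 holds.*

(i) *The density $f_0$ exists and is bounded by $C$, and $D(P)=0$ if and only if (1) holds.*

(ii) *Fix the law of $X$, with $E\|X\|<\infty$, and fix $\Gamma\in\mathbb R^{p\times d}$. Under $P^{(\theta)}$, let $E(e^{irY}\mid X)=\kappa_r\{(A+\theta\Gamma)^{\mathsf T}X\}$, where each $\kappa_r$ is differentiable with bounded gradient. Suppose that $\nabla\kappa_r(U)^{\mathsf T}\Gamma^{\mathsf T}X$ is not almost surely a function of $U$, for a set of $r$ of positive measure. Then $\liminf_{\theta\downarrow0}D(P^{(\theta)})/\theta>0$.*

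Rates in $D$ are thus also rates for detecting a tilt. Fix $0<\alpha<1/2$. For a class $\mathcal P$, let $\varepsilon_n(\mathcal P)$ be the infimum of those $\varepsilon$ for which some test has level $\alpha$ over the null laws in $\mathcal P$ and power at least $1-\alpha$ at every $P\in\mathcal P$ with $D(P)\ge\varepsilon$.

### 2·2. *Sufficiency test statistics*

Split the sample into three parts of size $n_1=\lfloor n/3\rfloor$. A superscript on an empirical characteristic function indicates the part from which it is computed. For a scalar or vector $t$, put

$$\ell(t)=\log(e+\|t\|),\qquad \lambda(t)=\{4(d+1)\ell(t)/n_1\}^{1/2}.$$

Under Condition 1, the characteristic function $\psi_X$ is the product of the characteristic functions $\psi_0,\psi_1,\ldots,\psi_m$ of $X_0,x_1,\ldots,x_m$. Let $\tilde\psi_X$ be the product of their empirical versions from the second part. Define

$$\chi_j(z)=1\{|\hat\psi_j^{(1)}(z)|>2\lambda(z)\},$$

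and let $S_s$ be the set of $t\in\mathbb R^d$ for which $\{j\le m:\chi_j(s_j+a_j^{\mathsf T}t)=1\}$ contains a basis. The Fourier transform of $g_s$ is $t\mapsto\psi_X(s+At)$, so we set

$$\hat g_s(u)=(2\pi)^{-d}\int_{S_s}e^{-it^{\mathsf T}u}\tilde\psi_X(s+At)\,dt .$$

Our first estimator $\hat\Delta_1(s,r)$ is the average of $e^{irY}\{e^{is^{\mathsf T}X}\hat g_0(U)-\hat g_s(U)\}$ over the third part.

Under Condition 2 the factorization is unavailable. With $\Psi(s,r)=E(e^{is^{\mathsf T}X+irY})$, Parseval's identity gives $\Delta(s,r)=J(s,0,r)-J(0,s,r)$, where

$$J(s,s',r)=(2\pi)^{-d}\int\Psi(s+At,r)\,\Psi(s'-At,0)\,dt .$$

Our second estimator $\hat\Delta_2$ replaces $J$ by

$$\hat J(s,s',r)=(2\pi)^{-d}\int 1\{|\hat\Psi^{(1)}(s+At,r)|>2\lambda(t)\}\,\hat\Psi^{(2)}(s+At,r)\,\hat\Psi^{(3)}(s'-At,0)\,dt .$$

The proofs show that the selected sets of frequencies have finite measure almost surely. Neither estimator uses $M$, $\beta$ or $R$.

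Several ingredients have precedents. Density weighting as in (2) is used by Delgado & González Manteiga (2001), and thresholding of empirical characteristic functions by Ammous et al. (2023). The possibility of estimating densities of sums at the rate $n^{-1/2}$ is due to Frees (1994); see also Schick & Wefelmeyer (2007). The bias analysis of $\hat J$ is close in spirit to the treatment of approximately sparse functionals by Bradic et al. (2019).

### 2·3. *Upper and lower bounds*

**THEOREM 1.** *If $k\ge2$, then*

$$\sup_{P\in\mathcal I_R}E\|\hat\Delta_1-\Delta\|_*^2\le C(n^{-1}+\delta^{k-1}),\qquad \varepsilon_n(\mathcal I_R)\le C\{n^{-1/2}+\delta^{(k-1)/2}\}.$$

For the next result, call $\tau\in(1,2]$ admissible if there is a probability distribution on the bases under which each index is included with probability at most $1/\tau$. Two disjoint bases make $\tau=2$ admissible, and almost every $A$ has two such bases when $m\ge2d$.

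**THEOREM 2.** *If $k\ge2$, then $\tau=1+1/d$ is admissible. For every admissible $\tau$, with $C$ also depending on $\tau$,*

$$\sup_{P\in\mathcal C_R}E\|\hat\Delta_2-\Delta\|_*^2\le C\delta^{\tau-1},\qquad \varepsilon_n(\mathcal C_R)\le C\delta^{(\tau-1)/2}.$$

In each theorem the second bound follows from the first. If $e_n^2$ bounds the mean squared error, reject when $\|\hat\Delta\|_*>\alpha^{-1/2}e_n$. By Markov's inequality, this test has level $\alpha$ and has power at least $1-\alpha$ when $D(P)\ge2\alpha^{-1/2}e_n$. Its power tends to one when $D(P)/e_n\to\infty$.

For fixed $R$, Theorem 1 and the case $\tau=2$ of Theorem 2 therefore give consistent detection of the tilts in Proposition 1(ii) whenever $\theta\to0$ and $n^{1/2}\theta\to\infty$. This holds however small $\beta$ is. We next show how far any test can go.

**THEOREM 3.** *Suppose that $k\ge2$, or that $k=1$ and $\mathcal S_A$ contains no coordinate axis. There are a rank-one matrix $\Gamma$, a compactly supported law $Q$, and laws $P_\theta\in\mathcal I_{R_0}$ $(0\le\theta\le1)$ with polynomial densities relative to $Q$, such that*

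$$Y\perp\!\!\!\perp X\mid(A+\theta\Gamma)^{\mathsf T}X\ \text{ under }P_\theta,\qquad D(P_\theta)=\theta D(P_1),\qquad D(P_1)>0 .$$

*Fix an integer $q\ge2$ and let $R\ge\max(R_0,n^{8q})$. A test has power at most $\alpha+CR^{-1/(16q)}$ at $P_\theta$ in each of the following cases:*

(i) *it has level $\alpha$ over the null laws in $\mathcal I_R$, and $\theta\le c\,\delta^{(k-1)/2}$;*

(ii) *it has level $\alpha$ over the null laws in $\mathcal C_R$, and $\theta\le c\,\delta^{1/2}$.*

*It is enough that the level hold at those null laws whose densities relative to $Q$ lie between $c$ and $C$ and have all partial derivatives of order at most $q$ bounded by $R$.*

When $m=p$, the law $Q$ is uniform on a box. Letting $R\to\infty$ with $n$ fixed shows that independent predictors with bounded densities do not remove the obstruction found by Shah & Peters (2020): there is a fixed tilt against which no valid test has power beyond its level.

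A small example explains the construction. Let $\omega$ be an odd integer, and let $x_1$ and $x_2$ be independent on $[-1,1]$, with densities proportional to

$$1+\tfrac14x_1\cos(2\pi\omega x_1),\qquad 1+\tfrac14\cos(2\pi\omega x_2).$$

Give $Y$ the conditional density $1+\tfrac14y\cos\{2\pi\omega(x_1+x_2)\}$ on $[-1/2,1/2]$, so that $x_1+x_2$ is sufficient. If $\omega$ is drawn from exponentially many candidates, the sample does not reveal the oscillations. The product of the three cosines has average $1/4$, so the data appear to have uniform predictors and conditional density $1+yx_1/256$, which violates (1).

With fewer candidate frequencies, only oscillations of amplitude about $\delta^{1/2}$ stay hidden. About $1/\delta$ of these can be placed in a bounded density. Each has to appear in $k$ predictors and in the response, which produces a spurious effect of order $\delta^{-1}\delta^{(k+1)/2}$.

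Oscillating null families are also used by Sutherland (2026), for qualitative limits. To obtain rates, we superpose oscillations by the imaginary Riesz product of Salem & Zygmund (1947). We then remove the frequencies one at a time, as in the hybrid arguments of cryptography (Goldwasser & Micali, 1984), and bound each step by the second moment method (Ingster & Suslina, 2003).

Combining the bounds gives the minimax rates. Here $\asymp$ means that the ratio of the two sides lies between $c$ and $C$.

**THEOREM 4.** *Let $R\ge R_0$.*

(i) *If $k\ge3$, or if $k=2$ and $R\ge n^{16}$, then $\varepsilon_n(\mathcal I_R)\asymp n^{-1/2}+\delta^{(k-1)/2}$.*

(ii) *If there are two disjoint bases and $R\ge n^{16}$, then $\varepsilon_n(\mathcal C_R)\asymp\delta^{1/2}$.*

(iii) *If $k\ge2$ and $R=R_n$, then each of $\varepsilon_n(\mathcal I_R)$ and $\varepsilon_n(\mathcal C_R)$ tends to zero if and only if $\log R_n=o(n)$.*

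(iv) *If $k=1$, $\mathcal S_A$ contains no coordinate axis and $R\ge n^{16}$, then $\varepsilon_n(\mathcal C_R)\ge\varepsilon_n(\mathcal I_R)\ge c$.*

The exponent in (i) is determined by the sparsest direction of the subspace, and $d$ enters only through the constants. Part (ii) shows that a latent variable removes the benefit of a large $k$, while by (iii) it leaves the threshold for consistency unchanged.

## 3. PRACTICAL IMPLICATIONS

### 3·1. *Sample size*

Under Condition 1 with $k\ge3$ and $R\ge R_0$, Theorem 4(i) shows that the sample size needed to detect a small discrepancy $\varepsilon$ is of order

$$\varepsilon^{-2}+\varepsilon^{-2/(k-1)}\log R .$$

The parametric rate is attainable if and only if $\log R=O\{n^{(k-2)/(k-1)}\}$. A single critical value of order $n^{-1/2}$ is valid for all $R$ with $\log R\le n^{(k-2)/(k-1)}$, so a very crude bound on roughness suffices.

### 3·2. *Discrete predictors*

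Discrete predictors can be placed in $X_0$, and no smoothing over them is required. What matters is the number of regular predictors. Suppose that Condition 1 holds, that $d<p$ and that $A$ is in general position.

With $m=d$, Theorem 4(iv) shows that the sample size must exceed a power of $R$. With $m=d+1$, a sample size proportional to $\log R$ detects any fixed discrepancy. With $m=d+2$, the parametric rate persists as long as $\log R=O(n^{1/2})$. In a single-index regression with categorical covariates, a second independent continuous predictor thus changes the dependence on $R$ from at least polynomial to logarithmic.

## 4. DISCUSSION

Two gaps remain in the rates. Under Condition 2 without two disjoint bases, we have the threshold for consistency when $k\ge2$, but not the general minimax exponent. In the range $R<n^{16}$, the upper bounds for $k=2$ under Condition 1, and for two disjoint bases under Condition 2, are shown to be optimal only to within a factor $(\log R)^{1/2}$.

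The tests are designed to establish what is attainable. Their critical values are conservative and depend on the constants defining the class, and we make no claim about the cost of computing the frequency integrals. The matrix $A$ is fixed. The results apply conditionally to an estimate from an independent sample, with constants depending on that estimate, but they do not cover estimation and checking on the same data.

## APPENDIX

### A·1. *Proof of Proposition 1*

Take a basis $B$, and let $A_B$ be the corresponding $d\times d$ submatrix of $A$. Given $W$ and the predictors outside $B$, the vector $U$ is an invertible affine image of $(x_j)_{j\in B}$. Hence $f_0\le M^d/|\det A_B|$.

Let $P^*$ be the law obtained by keeping $X$ and drawing the response from the law of $Y$ given $U$. Then $\Delta$ is the Fourier transform of the finite signed measure $f_0(A^{\mathsf T}x)(P-P^*)(dx,dy)$. Since $f_0(U)>0$ almost surely, $D(P)=0$ if and only if $P=P^*$, which is (1).

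For (ii), put $V_r=\nabla\kappa_r(U)^{\mathsf T}\Gamma^{\mathsf T}X$. The discrepancy vanishes at $\theta=0$. By (2) and dominated convergence,

$$\theta^{-1}\Delta(s,r)\to E\big[e^{is^{\mathsf T}X}f_0(U)\{V_r-E(V_r\mid U)\}\big].$$

For a set of $r$ of positive measure, the limit is the Fourier transform of a nonzero finite complex measure, and so is nonzero on an open set of $s$. Fatou's lemma completes the proof. ∎

### A·2. *Two lemmas*

In §§A·2–A·4 we write $n$ for $n_1$, which affects only constants. For a basis $B$ and nonnegative functions $h_j$, a change of variables gives

$$\int\prod_{j\in B}h_j(s_j\pm a_j^{\mathsf T}t)\,dt=|\det A_B|^{-1}\prod_{j\in B}\int h_j(z)\,dz. \tag{A1}$$

**LEMMA 1.** *If $f\in\mathcal F_R$ and $b\ge0$ is fixed, then $\int\ell(z)^b|\psi_f(z)|^2dz\le C(\log R)^b$.*

*Proof.* Plancherel's identity gives $\int|\psi_f|^2\le2\pi M$. For $|z|\le R^{2/\beta}$ we have $\ell(z)\le C\log R$. For larger $|z|$ we have $\ell(z)^b\le C|z|^{\beta/2}\le C|z|^\beta/R$. Add the two contributions. ∎

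**LEMMA 2.** *Let $\hat\phi$ be the mean of $n$ independent copies of a complex variable of modulus one and mean $\phi$. Put $\chi=1\{|\hat\phi|>2\lambda(t)\}$. Then*

$$E\chi\le n|\phi|^2+4(e+\|t\|)^{-d-1},\qquad |\phi|^2E(1-\chi)\le\min\{|\phi|^2,9\lambda(t)^2\}.$$

*Proof.* Write $\lambda=\lambda(t)$. Hoeffding's inequality, applied to the real and imaginary parts, gives

$$\mathrm{pr}(|\hat\phi-\phi|>\lambda)\le4\exp(-n\lambda^2/4)=4(e+\|t\|)^{-d-1}.$$

If $\chi=1$, then either this event occurs or $|\phi|>\lambda\ge n^{-1/2}$. This proves the first bound. For the second, $|\phi|(1-\chi)\le2\lambda+|\hat\phi-\phi|$, and the right side has root mean square at most $2\lambda+n^{-1/2}\le3\lambda$. ∎

We also need an exchange property. Suppose that $k\ge2$, that $B$ is a basis and that $l\in B$. A nonzero vector orthogonal to all $a_j$ with $j\in B\setminus\{l\}$ has nonzero inner product with at least two of $a_1,\ldots,a_m$. Hence some $l'\notin B$ makes $(B\setminus\{l\})\cup\{l'\}$ a basis.

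### A·3. *Proof of Theorem 1*

Fix $s$, write $z_j=s_j+a_j^{\mathsf T}t$, and put $\pi_j(z)=E\chi_j(z)$. By Lemmas 1 and 2,

$$\pi_j\le1,\qquad \int\pi_j(z)\,dz\le Cn .$$

In particular, (A1) shows that $S_s$ has finite measure almost surely. Under Condition 1 the random functions $\chi_1,\ldots,\chi_m$ are independent. Plancherel's identity gives

$$(2\pi)^d\|\hat g_s-g_s\|_2^2=\int_{S_s^c}|\psi_X(s+At)|^2dt+\int_{S_s}|(\tilde\psi_X-\psi_X)(s+At)|^2dt. \tag{A2}$$

*First term.* If $t\notin S_s$, some nonzero vector is orthogonal to every $a_j$ with $\chi_j(z_j)=1$. There is therefore a set $I\subset\{1,\ldots,m\}$ of $k$ indices with $a_j\ne0$ and $\chi_j(z_j)=0$. By Lemma 2, the expectation of the first term in (A2) is at most

$$\sum_I\int\prod_{j\in I}\min\{|\psi_j(z_j)|^2,9\lambda(z_j)^2\}\prod_{1\le j\le m,\ j\notin I}|\psi_j(z_j)|^2\,dt,$$

where the sum runs over sets of $k$ indices of nonzero rows.

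Split each integral according to which $l\in I$ has the largest $|z_l|$. On that region, bound the $k-1$ factors indexed by $I\setminus\{l\}$ by $9\lambda(z_l)^2$. The remaining rows span $\mathbb R^d$ and include $a_l\ne0$, so their indices contain a basis $B$ with $l\in B$. By (A1) and Lemma 1, the region contributes at most

$$Cn^{-(k-1)}\int\ell(z_l)^{k-1}\prod_{j\in B}|\psi_j(z_j)|^2dt\le C(n^{-1}\log R)^{k-1}.$$

The first term in (A2) is also at most $(2\pi)^d\|f_0\|_2^2\le C$. Its expectation is thus at most $C\delta^{k-1}$.

*Second term.* The $m+1$ factors of $\tilde\psi_X$ are independent and unbiased, with variances at most $1/n$. Suppressing arguments,

$$E|\tilde\psi_X-\psi_X|^2\le\prod_{j=0}^m(|\psi_j|^2+n^{-1})-\prod_{j=0}^m|\psi_j|^2\le\frac1n\sum_{l=0}^m\prod_{j\ne l}(|\psi_j|^2+n^{-1}).$$

The set $S_s$ is independent of $\tilde\psi_X$, and $\mathrm{pr}(t\in S_s)\le\sum_B\prod_{j\in B}\pi_j(z_j)$. The second term in (A2) therefore has expectation at most $C/n$, provided that for every $l$ and every basis $B$,

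$$\int\prod_{j\in B}\pi_j\prod_{j\ne l}(|\psi_j|^2+n^{-1})\,dt\le C. \tag{A3}$$

For $1\le j\le m$, the function $\pi_j(|\psi_j|^2+n^{-1})$ has integral at most $C$, and all factors in (A3) are at most 2. If $l\notin B$, then (A3) follows from (A1).

If $l\in B$, take $l'$ from the exchange property and split the factor $|\psi_{l'}|^2+n^{-1}$ into its two summands. For the first summand, use $\pi_l\le1$ and apply (A1) to $(B\setminus\{l\})\cup\{l'\}$. For the second, use $\int\pi_l/n\le C$ and apply (A1) to $B$. This proves (A3), and hence

$$\sup_sE\|\hat g_s-g_s\|_2^2\le C(n^{-1}+\delta^{k-1}). \tag{A4}$$

Given the first two parts of the sample, the bias of $\hat\Delta_1(s,r)$ has modulus at most

$$\|f_0\|_2(\|\hat g_0-g_0\|_2+\|\hat g_s-g_s\|_2),$$

and its variance is at most $2n^{-1}\|f_0\|_\infty(\|\hat g_0\|_2^2+\|\hat g_s\|_2^2)$. Since $\|g_s\|_2\le\|f_0\|_2\le C$, inequality (A4) gives $E|\hat\Delta_1-\Delta|^2\le C(n^{-1}+\delta^{k-1})$ uniformly in $(s,r)$. Integration over $(s,r)$ proves the theorem. ∎

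### A·4. *Proof of Theorem 2*

Take a basis $B$ and, for each $l\in B$, a basis obtained by exchanging $l$. No index belongs to more than $d$ of these $d+1$ bases, so $1+1/d$ is admissible.

Fix $s,s',r$. Put $\phi_1(t)=\Psi(s+At,r)$ and $\phi_2(t)=\Psi(s'-At,0)$. By Plancherel's identity and $|g_{s,r}|\le f_0$, both have $L^2$ norm at most $C$. Let $S$ be the set of frequencies selected in $\hat J$. Lemma 2 bounds its expected Lebesgue measure by $Cn$. Write $\hat\phi_1$ and $\hat\phi_2$ for the estimates from the second and third parts, respectively. Then

$$(2\pi)^d(\hat J-J)=\int_S(\hat\phi_1-\phi_1)\hat\phi_2+\int_S(\hat\phi_2-\phi_2)\phi_1-\int_{S^c}\phi_1\phi_2. \tag{A5}$$

For a fixed $h\in L^1\cap L^2$ and $j=1,2$,

$$E\Big|\int(\hat\phi_j-\phi_j)h\Big|^2\le\frac1nE\Big|\int e^{\pm it^{\mathsf T}U}h(t)\,dt\Big|^2\le\frac{(2\pi)^d\|f_0\|_\infty}{n}\|h\|_2^2 .$$

Apply this conditionally, with $h=1_S\hat\phi_2$ and with $h=1_S\phi_1$. Since $E\|1_S\hat\phi_2\|_2^2\le\|\phi_2\|_2^2+E|S|/n\le C$, the first two terms of (A5) have mean square at most $C/n$.

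By Minkowski's inequality and Lemma 2, the last term has root mean square at most

$$\int\min(|\phi_1|,3\lambda)\,|\phi_2|\,dt. \tag{A6}$$

Let $\psi_{j,W}$ be the characteristic function of $x_j$ given $W$. Put $z_j=s'_j-a_j^{\mathsf T}t$ and $\Pi(t)=\prod_{j=1}^m|\psi_{j,W}(z_j)|$. Condition 2 gives $|\phi_2|\le E\Pi$. For fixed $W$, with $b=(\tau-1)/\tau$, Hölder's inequality yields

$$\int\min(|\phi_1|,3\lambda)\Pi\le\int|\phi_1|^{2-\tau}(3\lambda)^{\tau-1}\Pi\le Cn^{-(\tau-1)/2}\Big\{\int\ell(t)^b\,\Pi^{2/\tau}dt\Big\}^{\tau/2}.$$

Let $(\nu_B)$ be a distribution on the bases that makes $\tau$ admissible. Characteristic functions have modulus at most one, so

$$\Pi^{2/\tau}\le\prod_B\Big\{\prod_{j\in B}|\psi_{j,W}(z_j)|^2\Big\}^{\nu_B}\le\sum_B\nu_B\prod_{j\in B}|\psi_{j,W}(z_j)|^2 .$$

For each basis $B$ we have $\|t\|\le C(\|s'\|+\sum_{j\in B}|z_j|)$, and hence $\ell(t)^b\le C\{\ell(s')^b+\sum_{j\in B}\ell(z_j)^b\}$. By (A1) and Lemma 1,

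$$\int\ell(t)^b\,\Pi^{2/\tau}dt\le C\{\ell(s')\log R\}^b .$$

Averaging over $W$ bounds (A6) by $C\{\ell(s')n^{-1}\log R\}^{(\tau-1)/2}$. It is also at most $\|\phi_1\|_2\|\phi_2\|_2\le C$. Since $n^{-1}\le\delta\le\delta^{\tau-1}$, we obtain $E|\hat J-J|^2\le C\ell(s')\delta^{\tau-1}$. Apply this to both terms of $\hat\Delta_2$ and integrate against the normal distribution. ∎

### A·5. *Proof of Theorem 3*

*The alternatives.* Choose $v=At_0$ with exactly $k$ nonzero entries among its first $m$. Relabel the regular predictors so that these entries are $v_1,\ldots,v_k$, and scale $t_0$ so that all $|v_j|\le1$. Fix a positive integer $T$. Under $Q$, let all coordinates of $(X,Y)$ be independent, with the following laws.

- For $j\le k$, the variable $w_j=v_jx_j$ is uniform on $[-T,T]$.
- For $k<j\le m$, the variable $x_j$ is uniform on $[-T,T]$.
- For $j>m$, the variable $x_j$ is uniform on $\{0,1/v_j\}$ if $v_j\ne0$, and on $\{0,1\}$ otherwise.
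- The response is uniform on $[-1/2,1/2]$.

Then $w=(w_1,\ldots,w_k)^{\mathsf T}$ is uniform modulo one, and

$$t_0^{\mathsf T}U\equiv w_1+\cdots+w_k\pmod 1. \tag{A7}$$

Let $\Gamma$ have a one in position $(1,1)$ and zeros elsewhere. Put $G(u)=\gamma(u_1+u_2^2+\cdots+u_d^2)$. Choose $\gamma>0$ so small that $|G\{(A+\theta\Gamma)^{\mathsf T}x\}|\le1/2$ for $0\le\theta\le1$ on the convex hull of the support of $X$. Define $P_\theta$ by

$$\frac{dP_\theta}{dQ}=1+yG\{(A+\theta\Gamma)^{\mathsf T}x\}=1+yG(A^{\mathsf T}x)+\gamma\theta yx_1. \tag{A8}$$

The stated conditional independence is immediate. Uniform densities have finite seminorm because $\beta<1$, so $P_\theta\in\mathcal I_{R_0}$ for large $R_0$.

In the notation of §A·1, the measure $P_\theta-P_\theta^*$ has density $\gamma\theta y\{x_1-E(x_1\mid U)\}$ relative to $Q$. Thus $D(P_\theta)=\theta D(P_1)$, and $D(P_1)>0$ unless $x_1$ is a function of $U$. We rule this out in each case.

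If $k\ge2$, then $\{2,\ldots,m\}$ contains a basis. Hence $(x_1,U)$ has a density on $\mathbb R^{d+1}$, and $x_1$ is not a function of $U$.

If $k=1$, some $v_j$ with $j>m$ is nonzero, because $\mathcal S_A$ contains no axis. Take $T$ so large that the conditional density of $U$, given each of the finitely many values of $X_0$, is positive near the origin. Given $U$ near the origin, $v_1x_1=t_0^{\mathsf T}U-\sum_{j>m}v_jx_j$ is then nondegenerate.

*The null laws.* Let $\mathbb T=\mathbb R/\mathbb Z$. For a positive integer $N$ and $h\in\mathbb T^N$, define

$$H(h)=\frac12\,\mathrm{Im}\prod_{l=1}^N\{1+iN^{-1/2}\cos(2\pi h_l)\}=\frac12\sum_{|I|\ \mathrm{odd}}(-1)^{(|I|-1)/2}N^{-|I|/2}\prod_{l\in I}\cos(2\pi h_l), \tag{A9}$$

where $I$ ranges over subsets of $\{1,\ldots,N\}$. Every partial product has modulus at most $e^{1/2}$. Hence $|H|\le1$, and changing one coordinate changes $H$ by at most $2N^{-1/2}$.

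Let $\varphi=(\varphi_{jl})\in\mathbb T^{k\times N}$ have rows $\varphi_1,\ldots,\varphi_k$, and put $\varphi_0=\varphi_1+\cdots+\varphi_k$. With $b_1=w_1/T$ and $b_2=\cdots=b_k=1$, set

$$\Lambda_1=\prod_{j=1}^k\{1+\tfrac12b_jH(\varphi_j)\},\qquad \Lambda_2=\frac1N\sum_{l=1}^N\prod_{j=1}^k\{1+\tfrac12b_j\cos(2\pi\varphi_{jl})\}.$$

Take $\Lambda=\Lambda_1$ in case (i) and $\Lambda=\Lambda_2$ in case (ii). For $|\eta|\le1/2$, define

$$\Phi(x,y,\varphi)=\Lambda\,\{1+yG(A^{\mathsf T}x)+\eta yH(\varphi_0)\}.$$

This function lies between two positive constants. In each column of $\varphi$ it is a trigonometric polynomial with frequencies in $\{-2,\ldots,2\}^k$. Changing one column changes it by at most $CN^{-1/2}$.

Given odd integers $\omega=(\omega_1,\ldots,\omega_N)$, define $p_l(x,y)$ for $0\le l\le N$ as follows. Substitute $\omega_1w,\ldots,\omega_lw$ for the first $l$ columns of $\varphi$, and integrate $\Phi$ over the remaining columns under the uniform distribution.

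Each $p_l$ is a probability density relative to $Q$. Integration over $y$ removes the factor in braces. What remains is a product over $j$, or an average of such products, of factors $1+b_jF(w_j)$. Each $F$ is a linear combination of products of an odd number of the functions $\cos(2\pi\omega_{l'}w_j)$. It is therefore even and changes sign under a shift by $1/2$. Both $F(w_j)$ and $w_jF(w_j)$ consequently integrate to zero on $[-T,T]$.

By (A7), the conditional density of $Y$ given $X$ under $p_N$ is

$$1+yG(U)+\eta yH(\omega\,t_0^{\mathsf T}U),$$

so (1) holds under $p_N$. In case (i) the predictors are independent. In case (ii) they are independent given the label of the mixture component.

**LEMMA 3.** *We have $p_0=1+yG(A^{\mathsf T}x)+\eta\rho\,yw_1/T$, where $\rho\ge cN^{-(k-1)/2}$ in case* (i) *and $\rho\ge cN^{-1/2}$ in case* (ii).

*Proof.* Let $\varphi$ be uniform. Its columns are independent, and any $k$ of the vectors $\varphi_0,\ldots,\varphi_k$ are independent and uniform. Within one column, the product of $\cos(2\pi\varphi_{jl})$ over a nonempty proper subset of $j\in\{0,\ldots,k\}$ therefore has mean zero. Writing the cosines as sums of exponentials shows that the full product has mean $2^{-k}$.

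It follows that $E\Lambda=1$, and that only terms of $\Lambda$ involving all $k$ rows contribute to $E\{\Lambda H(\varphi_0)\}$. This expectation has the form $b_1\rho$. In case (ii), (A9) gives $\rho=2^{-2k-1}N^{-1/2}$.

In case (i), $\rho=2^{-k}E\prod_{j=0}^kH(\varphi_j)$. On expanding by (A9), only terms with the same set $I$ in all $k+1$ factors survive. With $\sigma=2^{-k}N^{-(k-1)/2}\le1/2$,

$$2^{2k+1}\rho=\sum_{a\ \mathrm{odd}}(-1)^{(k+1)(a-1)/2}\binom Na\Big(\frac\sigma N\Big)^a\ge\sigma-(\sinh\sigma-\sigma)\ge\frac\sigma2 .\qquad∎$$

**LEMMA 4.** *Let $\omega_1,\ldots,\omega_N$ be independent and uniform on $\{1,3,\ldots,2\Omega-1\}$. The total variation distance between $E_\omega\,p_N^{\otimes n}$ and $p_0^{\otimes n}$ is at most $C_1N\exp(C_1n/N)\,\Omega^{-1/2}$, where $C_1$ depends only on $k$.*

*Proof.* Fix $l$ and $\omega_1,\ldots,\omega_{l-1}$. When $\omega_l=a$, write $p_l=p_{l-1}+e_a$. By the properties of $\Phi$,

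$$e_a(x,y)=\sum_{\xi\in\{-2,\ldots,2\}^k\setminus\{0\}}c_\xi(x,y)\,e^{2\pi ia\xi^{\mathsf T}w},\qquad |c_\xi|\le CN^{-1/2},$$

where the coefficients do not depend on $a$. For each $\xi\ne0$, the functions $e^{2\pi ia\xi^{\mathsf T}w}$ are orthonormal in $L^2(Q)$ as $a$ varies.

Let $a$ and $a'$ be independent copies of $\omega_l$, and put $\zeta=\int e_ae_{a'}/p_{l-1}\,dQ$. Since $p_{l-1}\ge c$, we have $|\zeta|\le C/N$. Orthonormality gives

$$0\le E\zeta=\int\frac{(E_ae_a)^2}{p_{l-1}}\,dQ\le\frac{C}{N\Omega}.$$

For fixed $a'$ and $\xi$, apply Bessel's inequality to $c_\xi e_{a'}/p_{l-1}$, which is bounded by $C/N$. Summing over the fewer than $5^k$ values of $\xi$ gives

$$E\zeta^2\le\frac{C}{N^2\Omega}.$$

Because $\int e_a\,dQ=0$, the chi-squared divergence of $E_{\omega_l}p_l^{\otimes n}$ from $p_{l-1}^{\otimes n}$ is

$$E(1+\zeta)^n-1\le nE\zeta+n^2E(\zeta^2e^{n|\zeta|})\le C\Omega^{-1}e^{Cn/N}.$$

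The total variation distance is at most the square root of this quantity. By convexity, the same bound holds after averaging both laws over $\omega_1,\ldots,\omega_{l-1}$. Summing over $l=1,\ldots,N$ proves the lemma. ∎

*Choice of parameters.* Put

$$\Omega=\lceil R^{1/(2q)}\rceil,\qquad N=\lceil16qC_1n/\log R\rceil .$$

Then $N\le C/\delta$. If $R_0$ is large enough, we also have $N\le n\le R^{1/(8q)}$. The bound in Lemma 4 is at most

$$C_1R^{1/(8q)+1/(16q)-1/(4q)}=C_1R^{-1/(16q)}.$$

We next check that the null laws belong to the stated classes. The function $z\mapsto H(\omega z)$ is a trigonometric polynomial of degree at most $2N\Omega$ and is bounded by one. By Bernstein's inequality, its $j$th derivative is bounded by $(4\pi N\Omega)^j$. All partial derivatives of $p_N$ of order at most $q$ are thus bounded, on the convex hull of the support of $Q$, by

$$C(N\Omega)^q\le CR^{5/8}\le R .$$

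The densities of the regular predictors, taken conditionally on the mixture label in case (ii), are at most $3/4\le M$. They have total variation at most $CN\Omega$ as functions on $\mathbb R$. Their characteristic functions are therefore bounded by $\min(1,CN\Omega/|z|)$. Since $\beta<1$ and $q\ge2$,

$$\int|z|^\beta|\psi(z)|^2dz\le C(N\Omega)^{1+\beta}\le CR^{5/8}\le R .$$

Every $p_N$ is consequently a null law in $\mathcal I_R$ in case (i), and in $\mathcal C_R$ in case (ii), with the additional regularity claimed.

Finally, take $\eta=\gamma T\theta/(\rho v_1)$. By Lemma 3 and $N\le C/\delta$, we have $|\eta|\le1/2$ throughout the stated range of $\theta$, if $c$ is small enough. With this choice $p_0$ equals (A8). A test of level $\alpha$ rejects with probability at most $\alpha$ under $E_\omega p_N^{\otimes n}$. By Lemma 4, it rejects with probability at most $\alpha+C_1R^{-1/(16q)}$ under $P_\theta^{\otimes n}$. ∎

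### A·6. *Proof of Theorem 4*

The upper bounds are Theorems 1 and 2.

By (A8), the chi-squared divergence of $P_\theta$ from the null law $P_0$ is at most $C\theta^2$. For $\theta=cn^{-1/2}$ with $c$ small, the total variation distance between their $n$-fold products is less than $1-2\alpha$. Hence $\varepsilon_n(\mathcal I_R)\ge cn^{-1/2}$ for all $R\ge R_0$. Also $\varepsilon_n(\mathcal C_R)\ge\varepsilon_n(\mathcal I_R)$, because the classes are nested.

Apply Theorem 3 with $q=2$, enlarging $R_0$ so that $\alpha+CR_0^{-1/32}<1-\alpha$. For $R\ge\max(R_0,n^{16})$ this gives

$$\varepsilon_n(\mathcal I_R)\ge c\,\delta^{(k-1)/2},\qquad \varepsilon_n(\mathcal C_R)\ge c\,\delta^{1/2}.$$

Two disjoint bases imply $k\ge2$, so (ii) follows. So do (iv) and, when $R\ge n^{16}$, (i). If $k\ge3$ and $R<n^{16}$, then $\delta^{(k-1)/2}\le16n^{-1}\log n\le Cn^{-1/2}$, which completes (i).

For (iii), both upper bounds tend to zero when $\log R_n=o(n)$. Otherwise $\delta$ is bounded away from zero along a subsequence. On that subsequence $R_n\ge n^{16}$ eventually, and the lower bounds apply. ∎
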